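\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
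\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lead}{lt}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}

\title{\bfseries Two layers with $3\times3$ kernels make Convolutional Neural Operators universal at every resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural operators (CNOs) are run with $3\times3$ kernels, but the universality theorem of Raoni\'c et al.\ uses kernels that span the whole domain. Existing results for equivariant networks with small kernels let the depth grow instead. We prove that neither is necessary. At every resolution, in every dimension and for every continuous non-polynomial activation, a layer of kernel size three followed by a pointwise layer approximates all continuous translation-equivariant maps between bandlimited functions. No positional information is used. These networks attain the best error possible at their bandlimit. More generally, CNOs of kernel size $k$ and depth $L$ are universal if and only if $k\ge2$, $L\ge2$ and the activation is not a polynomial. The proof rests on a rigidity theorem: every real trigonometric polynomial is determined, up to translation, by the algebraic relations among its values on a stencil of side three.
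\end{abstract}

\section{Introduction.}
The solution operator of a partial differential equation (PDE) is usually nonlocal: the solution at one point depends on the data everywhere. An architecture for learning such operators therefore has to move information across the domain. Fourier neural operators \cite{FNO} do so with global trainable kernels. Convolutional neural networks (CNNs) do so by stacking many local layers.

Raoni\'c, Molinaro, De Ryck, Rohner, Bartolucci, Alaifari, Mishra and de B\'ezenac \cite{CNO} introduced the \emph{convolutional neural operator} (CNO), a CNN that acts on bandlimited functions. As in \cite{Karras}, each activation is followed by a low-pass filter that prevents aliasing. Their main theorem \cite[Theorem 3.1]{CNO} says that CNOs approximate a large class of solution operators to any accuracy. The network in its proof is not local, however. Its kernels have $M\times M$ entries spread over the whole torus, and $M\to\infty$ as the error tends to zero. The proof also needs a smooth activation, and a final resolution that is chosen after the network and is not quantified. In contrast, the experiments in \cite{CNO} use $3\times3$ kernels.

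The usual way to shrink the kernels is to let the depth grow with the resolution \cite{Yar,Zhou,LSL,HK,WW}. For an ordinary CNN this cannot be avoided, since the receptive field must cover the grid. We show that CNOs behave differently, because a single anti-aliasing filter already supplies all the nonlocality that is needed. Our contributions are the following.
\begin{itemize}
\item We prove that the filtered nonlinear functions of the $3\times\dots\times3$ patches of a bandlimited function, evaluated at \emph{one point}, determine that function. No genericity is assumed (Theorem \ref{thm:rigid}).
\item We deduce that CNOs with \emph{two layers}, the first of kernel size three and the second pointwise, are universal \emph{at every resolution}. The infimum of their errors equals that over all maps with the same input and output bandlimit (Theorem \ref{thm:main}). Under the assumptions of \cite{CNO} this gives an explicit bound in terms of the bandlimit (Corollary \ref{cor:rate}).
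\item We determine all activations, kernel sizes and depths for which CNOs are universal (Theorem \ref{thm:sharp}). In particular, one layer with kernels of any fixed size cannot approximate the solution operator of the Poisson equation.
\end{itemize}
The proofs are given in the supplementary material ({\bf SM}).

\section{Convolutional Neural Operators with Small Kernels.}\label{sec:2}

\paragraph{Setting.} We work on $\T^d=\R^d/\Z^d$ with $d\ge1$ and write $e_n(x)=e^{2\pi\ii n\cdot x}$ and $\tau_tf=f(\cdot+t)$. Sobolev norms are $\|f\|_{H^r}^2=\sum_n(1+|n|^2)^r|\hat f(n)|^2$. A map is \emph{equivariant} if it commutes with $\tau_t$ for all $t\in\T^d$.

\paragraph{Bandlimited Functions.} For $w\in\N$, let $\cB_w$ be the space of real trigonometric polynomials with frequencies $|n|_\infty\le w$. The orthogonal projection onto it is
\[
P_wf=\rho_w\star f,\qquad \rho_w=\sum_{|n|_\infty\le w}e_n .
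\]
A \emph{grid} for $\cB_w$ is a uniform grid of spacing $h=1/N$ with an integer $N>2w$. This is exactly the condition under which grid values determine an element of $\cB_w$. Critical sampling, $N=2w+1$, is allowed throughout.

\paragraph{Definition of CNO.} We recall the architecture of \cite[Section 2]{CNO}. A convolution of kernel size $k$ is a map
\[
\cK f=b+\sum_{\alpha\in S_k}A_\alpha\,\tau_{h\alpha}f,\qquad S_k=\{-\lfloor (k-1)/2\rfloor,\dots,\lfloor k/2\rfloor\}^d,
\]
where the matrices $A_\alpha$ act on the channels and $h$ is the spacing of a grid for the current bandlimit $w$. We include a constant bias $b$, which the universality proof of \cite{CNO} also uses. For a continuous $\sigma:\R\to\R$, the activation layer is $\Sigma f=P_w(\sigma\circ f)$, applied to each channel. A CNO of \emph{depth} $L$ and \emph{kernel size} $k$ is a composition
\begin{equation}\label{eq:cno}
\cG=\cK_{L+1}\circ(\cP_L\circ\Sigma_L\circ\cK_L)\circ\dots\circ(\cP_1\circ\Sigma_1\circ\cK_1)\circ\cK_0
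\end{equation}
with convolutions of kernel size $k$. Here $\cK_0$ and $\cK_{L+1}$ are the lifting and projection layers. Each $\cP_l$ is the identity, an upsampling (inclusion into a higher band) or a downsampling (projection onto a lower band). The normalizing constants of \cite{CNO} are absorbed into the weights. A layer $\Sigma\circ\cK$ is called an \emph{invariant block}. Every CNO is equivariant.

\paragraph{Two-block CNOs.} Our positive results use a very small subclass of \eqref{eq:cno}. Fix one bandlimit $w$, one grid, and one of the two stencils $S=\{-1,0,1\}^d$ or $S=\{0,1,2\}^d$. A \emph{two-block CNO} is a map $\cG:\cB_w^{d_\cX}\to\cB_w^{d_\cY}$ of the form
\begin{equation}\label{eq:two}
v_1=P_w\,\sigma\Big(b+\sum_{\alpha\in S}A_\alpha\,\tau_{h\alpha}u\Big),\qquad
\cG(u)=A''\,P_w\,\sigma(b'+A'v_1),
\end{equation}
with any numbers of hidden channels. With the first stencil, this is a CNO of depth two and kernel size three in which only $\cK_1$ is not pointwise. With the second stencil, it is a CNO of depth two and kernel size \emph{two}: the lifting stores the shifts by $h\{0,1\}^d$ as channels, and $\cK_1$ shifts once more.

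\paragraph{What One Block Can See.} For $u\in\cB_w$ define the \emph{patch map}
\[
U:\T^d\to\R^{3^d},\qquad U(x)=\big(u(x+h\alpha)\big)_{\alpha\in S},
\]
and define $V$ in the same way for $v\in\cB_w$. The \emph{spectrum} of $u$ is $\{n:\hat u(n)\ne0\}$, and $\Lambda_u$ is the subgroup of $\Z^d$ that it generates. The following theorem, proved in {\bf SM} \ref{app:rigid}, is the core of the paper.

\begin{theorem}\label{thm:rigid}
Let $d,w\ge1$, $N>2w$, $h=1/N$ and $u,v\in\cB_w$.
\begin{enumerate}
\item[(a)] Every $e_n$ with $n\in\Lambda_u$ is a rational function of the components of $U$.
\item[(b)] If $g(U)\equiv0\Leftrightarrow g(V)\equiv0$ for every polynomial $g$, then $v$ is a translate of $u$.
\item[(c)] Let $\rho\in L^2(\T^d)$ satisfy $\hat\rho(n)\neq0$ for all $|n|_\infty\le w$. If $\int\rho\,g(U)\,dx=\int\rho\,g(V)\,dx$ for every polynomial $g$, then $u=v$.
\end{enumerate}
\end{theorem}

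For $\rho=\rho_w$, the integrals in (c) are the values $P_w[g(U)](0)$. Thus the possible outputs of one invariant block at a single point determine its entire input.

\section{Universal Approximation by Two-block CNOs.}\label{sec:3}

\begin{setting}\label{set}
The set $\cX\subset L^1(\T^d;\R^{d_\cX})$ is compact and translation invariant. The space $\cY$ of $\R^{d_\cY}$-valued functions is $H^s$ with $s\ge0$, or $W^{s,p}$ with $s\in\N_0$ and $1\le p\le\infty$. The operator $\cG^\dagger:\cX\to\cY$ is continuous and equivariant.
\end{setting}

Compact subsets of Sobolev spaces are included, since their topology agrees with that of $L^1$. The smallest error available at bandlimit $w$ is
\[
E_w=\inf_{\Phi}\ \sup_{a\in\cX}\|\cG^\dagger(a)-\Phi(P_wa)\|_\cY,
\]
where $\Phi$ ranges over \emph{all} maps $\cB_w^{d_\cX}\to\cB_w^{d_\cY}$, whether or not they are continuous or equivariant. Our main result is the following.

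\begin{theorem}\label{thm:main}
Assume Setting \ref{set} and let $\sigma$ be continuous and not a polynomial. For every $w\ge1$ and every $N>2w$,
\[
\inf_{\cG}\ \sup_{a\in\cX}\|\cG^\dagger(a)-\cG(P_wa)\|_\cY=E_w,
\]
where $\cG$ ranges over the two-block CNOs \eqref{eq:two} with bandlimit $w$ and grid spacing $1/N$. Moreover, $E_w\to0$ as $w\to\infty$.
\end{theorem}

If inputs and outputs already have bandlimit $w$, then $E_w=0$. Hence the closure of the two-block CNOs, for locally uniform convergence, is the set of all continuous equivariant maps $\cB_w^{d_\cX}\to\cB_w^{d_\cY}$.

Theorem 3.1 of \cite{CNO} concerns PDEs on $\T^2$ that depend on $x$ only through the input $a$. Its proof uses this assumption in the form of equivariance of the solution operator on a translation-invariant input set. That theorem is therefore contained in the case $d=2$, $\cY\in\{L^2,L^\infty\}$ of the next statement.

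\begin{corollary}\label{cor:rate}
Let $\cX^*\subset H^r(\T^d)$ be translation invariant and let $\cG^\dagger:\cX^*\to\cY$ be equivariant, with
\[
\|\cG^\dagger(a)-\cG^\dagger(a')\|_\cY\le\omega(\|a-a'\|_{H^q}),
\]
where $0\le q\le r-1$ and $\omega$ is nondecreasing with $\omega(0+)=0$. Let $\sigma$ be continuous and not a polynomial. For all $B,\eps>0$, $w\ge1$ and $N>2w$ there is a two-block CNO $\cG$ such that
\[
\|\cG^\dagger(a)-\cG(P_wa)\|_\cY\le C_d\,\omega(7B/w)+\eps
\qquad\text{for all }a\in\cX^*\text{ with }\|a\|_{H^r}\le B .
\]
The constant $C_d$ depends only on $d$.
\end{corollary}

Fixed source terms break equivariance. They are handled in \cite[Theorem B.2]{CNO} by adding Fourier features to the input, and the number of these grows with the accuracy. One fixed channel is enough.

\begin{corollary}\label{cor:noneq}
Let $\cX\subset L^1(\T^d;\R^{d_\cX})$ be any compact set and let $\cG^\dagger:\cX\to\cY$ be any continuous operator, with values in $C^s$ if $\cY=W^{s,\infty}$. Put $\psi(x)=\sum_{j=1}^d\cos2\pi x_j$, and let $\sigma$ be continuous and not a polynomial. For every $\eps>0$, all sufficiently large $w$ and all $N>2w$, some two-block CNO satisfies $\sup_{a\in\cX}\|\cG^\dagger(a)-\cG(P_wa,\psi)\|_\cY<\eps$.
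\end{corollary}

For analytic activations, such as $\tanh$ or GELU, the only spatial kernel in \eqref{eq:two} does not have to be trained.

\begin{proposition}\label{prop:random}
Let $\sigma$ be real analytic on $\R$ and not a polynomial. Fix $w$ and $N>2w$, and give the first block $2d_\cX(2w+1)^d+1$ channels. For Lebesgue-almost every choice of its parameters $(A_\alpha,b)$, the identity in Theorem \ref{thm:main} holds with this block frozen, simultaneously for all $\cX$, $\cY$ and $\cG^\dagger$.
\end{proposition}

These results are proved in {\bf SM} \ref{app:main}.

\section{Sharpness on Model PDEs.}\label{sec:4}
Let $\mathrm{CNO}(\sigma,k,L)$ be the class of all networks \eqref{eq:cno} with activation $\sigma$, kernel size $k$ and depth at most $L$. Bandlimits, grids, channel numbers and weights are unrestricted. We call this class \emph{universal} if, for every operator in Setting \ref{set}, the error $\sup_{a\in\cX}\|\cG^\dagger(a)-\cG(P_wa)\|_\cY$ has infimum zero over the class. Here $w$ is the input bandlimit of $\cG$.

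\begin{theorem}\label{thm:sharp}
Let $d\geq 1$ and let $\sigma$ be continuous. The class $\mathrm{CNO}(\sigma,k,L)$ is universal if and only if $\sigma$ is not a polynomial, $k\ge2$ and $L\ge2$.
\end{theorem}

Sufficiency follows from Theorem \ref{thm:main} with $S=\{0,1,2\}^d$. Each of the three conditions is forced by an elementary PDE. Let $\cX$ be the closed unit ball of $H^r(\T^d)$, for any $r>0$, and let $\cY=L^2$. We prove in {\bf SM} \ref{app:sharp} that the error is bounded away from zero in each of the following cases.

\paragraph{Poisson Equation.} The depth is $L\le1$, and $\cG^\dagger(a)$ is the mean-zero solution of $-\Delta u=a-\int a$.

\paragraph{Transport Equation.} The kernel size is $k=1$, and $\cG^\dagger(a)$ is the solution at time $1/4$ of $u_t+u_{x_1}=0$ with initial value $a$.

\paragraph{Reaction Equation.} The activation is a polynomial, and $\cG^\dagger(a)=a/\sqrt{1+2a^2}$ is the solution at time $1$ of $u_t=-u^3$ with initial value $a$.

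\section{Discussion.}

\paragraph{Summary.} The universality theorem of \cite{CNO} remains true with two layers and the $3\times3$ kernels used in practice. It extends to every dimension, to Sobolev norms and to nonsmooth activations such as (leaky) ReLU, and no bandwidth is wasted. The thresholds for depth and kernel size are exact. The filter is essential: if $\Sigma$ is replaced by pointwise activation on a fixed grid with $N$ points per axis, each output value depends on a window of side $(L+2)(k-1)+1$, so universality requires $(L+2)(k-1)\ge N-1$.

\paragraph{Comparison to Related Work.} The proof in \cite{CNO} builds on the equivalence of Petersen and Voigtlaender \cite{PV} between fully connected networks and CNNs with full-size kernels. Universality with small kernels and unbounded depth is proved in \cite{Yar,Zhou,LSL,HK}. In particular, Lin, Shen and Li \cite{LSL} find the minimal kernel size and number of channels in that regime. Wang and Wu \cite{WW} reach logarithmic depth for scalar outputs by using strides. Chen, He and Tai \cite{CHT} treat convolutional operators with trainable integral kernels. To our knowledge, no earlier theorem gives equivariant universality with both the depth and the kernel size bounded.

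The idea that one fixed nonlocal operation can suffice is due to Lanthaler, Li and Stuart \cite{LLS}, who use a spatial average. Koren and Lanthaler \cite{KL} extend it to convolutional operators with a full field of view. These are the results closest to ours. Corollary \ref{cor:noneq} is in their spirit, and our passage from point separation to density is the same Stone--Weierstrass argument. In both papers, however, the lifting layer receives the coordinate $x$. The network can then multiply its input by any test function before averaging. An equivariant CNO has no such test functions, and Theorem \ref{thm:rigid} is what replaces them.

Theorem \ref{thm:rigid} is related to delay embeddings. Takens' theorem \cite{Takens} holds for generic observables. For Fourier series on tori, Vandermonde inversion recovers the individual modes from sufficiently many delays \cite{XTALP}, and periodic signals in one variable are reconstructed from their curves of sample sequences in \cite{Rup}. Uniform approximation requires a statement for \emph{every} input, with a number of delays that does not depend on the bandlimit. Our proof uses two classical tools: the absence of wild ramification in characteristic zero, and traces of differential forms as in Abel's theorem \cite{Griffiths}. Proposition \ref{prop:random} combines Theorem \ref{thm:rigid} with the dimension count of Sontag \cite{Sontag} and of Amir et al.\ \cite{Amir}.

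\paragraph{Limitations and Future Work.} We do not bound the weights or the width of the second block, and we make no claim that two-block CNOs are as efficient as deep ones. Our theorems concern the activation layer as defined on functions in \cite{CNO}. They carry over to its discretization when the internal upsampling factor is large enough (Remark \ref{rem:disc}), but we do not show that the factor two used in practice suffices. Finally, derivatives with respect to the input are not approximated. For $\sigma\in C^1$, the derivative of \eqref{eq:two} at a constant input is a convolution with stencil $S$. Quantifying the trade-off between depth, width and stability is a natural next step.

\appendix
\bigskip
\begin{center}
{\bf Supplementary Material}
\end{center}

\section{Proof of Theorem \ref{thm:rigid} of Main Text}\label{app:rigid}

After translating $u$ and $v$ by the same vector, we may assume $S=\{0,1,2\}^d$. If $u$ is a constant $c$, then (a) is trivial, and (b) follows from the relation $u-c=0$. The same argument gives (b) if $v$ is constant. We therefore assume in Steps 1--4 that $u$ and $v$ are nonconstant. All field embeddings and derivations are $\CC$-linear. The standard facts (F1)--(F4) are stated in {\bf SM} \ref{app:aux}. We use the following notation.

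\begin{itemize}
\item $T_j$ is the shift by $h$ in direction $j$, so $T_je_n=e^{2\pi\ii hn_j}e_n$, and $T^\alpha=\tau_{h\alpha}$. Since $N>2w$, for $I\subset\{1,\dots,d\}$ and $p\in\Z^I$ with $|p|_\infty\le w$ we have
\begin{equation}\label{eq:dft}
u_{[p]}:=\sum_{n:\ n_I=p}\hat u(n)e_n=N^{-|I|}\sum_{\alpha\in\{0,\dots,N-1\}^I}e^{-2\pi\ii h\,p\cdot\alpha}\,T^\alpha u .
\end{equation}
For $I=\{1,\dots,d\}$ the left-hand side is a single term $\hat u(n)e_n$.

\item In this section $r\ge1$ denotes the rank of $\Lambda_u$. Fix a basis $b_1,\dots,b_r$ of $\Lambda_u$ and put $z_a=e_{b_a}$. The span $\CC[\Lambda_u]$ of the $e_n$, $n\in\Lambda_u$, is the ring of Laurent polynomials in $z_1,\dots,z_r$. It is a unique factorization domain whose units are the monomials $ce_n$, $c\neq 0$. Its fraction field $F_u=\CC(z_1,\dots,z_r)$ is generated by the terms $\hat u(n)e_n$, and the $T_j$ are automorphisms of $F_u$.

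\item For $1\le j\le d$ we consider the subfields $K_j(u)\subset K_0(u)\subset K(u)\subset F_u$ given by
\begin{gather*}
K(u)=\CC\big(T^\alpha u:\alpha\in\{0,1,2\}^d\big),\qquad K_0(u)=\CC\big(T^\alpha u:\alpha\in\{0,1\}^d\big),\\
K_j(u)=\CC\big(T^\alpha u:\alpha\in\{0,1\}^d,\ \alpha_j=0\big).
\end{gather*}
Part (a) of the theorem says that $K(u)=F_u$.
\end{itemize}

We first show that $F_u$ is finite over these subfields, so that the patch map has finitely many inverse branches. We then expand the branches as formal series. Nondegenerate branches turn out to be translations, and a trace computation excludes all other branches.

\subsection{Step 1: the patches have full transcendence degree}

\begin{lemma}\label{lem:finite}
For each $1\le j\le d$, the field $F_u$ is a finite extension of $K_j(u)$.
\end{lemma}

\begin{proof}
Let $A$ be the field of those elements of $F_u$ that are algebraic over $K_j(u)$. Since $F_u$ is finitely generated, it suffices to show that $A$ has transcendence degree at least $r$ over $\CC$. Put $I=\{i\ne j:T_iA\subset A\}$, and let $s$ be the rank of the projection of $\Lambda_u$ to $\Z^I$. Then
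\begin{equation}\label{eq:rank}
r\le s+d-|I| .
\end{equation}
Let $E_0$ be the field generated over $\CC$ by the $u_{[p]}$, $p\in\Z^I$. (If $I=\emptyset$, then $E_0=\CC(u)$.) By \eqref{eq:dft}, $E_0\subset A$. If every nonzero $u_{[p]}$ is a monomial, then $E_0=F_u$ and we are done.

Otherwise some nonzero $u_{[p]}$ is not a unit. As $u$ is real, $u_{[-p]}=\overline{u_{[p]}}\ne0$. Hence $q=u_{[p]}u_{[-p]}\in E_0$ is nonconstant, and it does not depend on the variables $x_i$, $i\in I$. Choose linearly independent $p_1,\dots,p_s$ with $u_{[p_l]}\ne0$. Different monomials in $u_{[p_1]},\dots,u_{[p_s]}$ have different frequencies in the variables $x_i$, $i\in I$. It follows that $q,u_{[p_1]},\dots,u_{[p_s]}$ are algebraically independent. So $E_0$ has transcendence degree at least $s+1$.

Let $i_1,\dots,i_m$, with $m=d-1-|I|$, be the directions outside $I\cup\{j\}$. Let $E_l$ be the compositum of $E_{l-1}$ and $T_{i_l}E_{l-1}$. Then $E_m$ is generated by the $T^\beta u_{[p]}$ with $\beta\in\{0,1\}^{\{i_1,\dots,i_m\}}$. These elements lie in $A$, by \eqref{eq:dft} applied to $T^\beta u\in A$. Each generator of $K_j(u)$ is a linear combination of them. Thus $K_j(u)\subset E_m\subset A$.

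Suppose that $E_l$ is algebraic over $E_{l-1}$ for some $l\ge1$, and write $T=T_{i_l}$. Applying $T$ shows that $TE_l$ is algebraic over $TE_{l-1}\subset E_l$. Since $E_m$ is a compositum of shifts of $E_l$, every element of $TE_m$ is algebraic over $E_m$. Therefore $TA\subset A$, which contradicts $i_l\notin I$. So each of the $m$ steps raises the transcendence degree. That of $A$ is thus at least $s+1+m$, which is at least $r$ by \eqref{eq:rank}.
\end{proof}

\subsection{Step 2: nondegenerate branches commute with the shifts}

A \emph{weight} on $\Lambda_u$ is an injective homomorphism $\xi:\Lambda_u\to\R$. It extends injectively to $\Q\Lambda_u\subset\Q^d$. Let $\HH=\HH(u,\xi)$ be the field of formal series
\[
f=\sum_{n\in\Q\Lambda_u}c_ne_n,\qquad c_n\in\CC,\qquad \{\xi(n):c_n\ne0\}\text{ well ordered}.
\]
For $f\ne0$, the \emph{leading term} $\lead f$ is the nonzero term $c_ne_n$ with least $\xi(n)$, and $\nu(f)=\xi(n)$ is the valuation of $f$. We put $\nu(0)=\infty$. By (F1), $\HH$ is algebraically closed and complete. It contains $\CC[\Lambda_u]$, and hence $F_u$. The rule $T_je_n=e^{2\pi\ii hn_j}e_n$, applied termwise, extends $T_j$ to an automorphism of $\HH$ that preserves $\nu$.

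For any embedding $\iota:F_v\to\HH$ there are homomorphisms $M:\Lambda_v\to\Q\Lambda_u$ and $\chi:\Lambda_v\to\CC^*$ with
\begin{equation}\label{eq:M}
\lead\iota(e_n)=\chi(n)\,e_{Mn}.
\end{equation}
We call $\iota$ \emph{nondegenerate} if $M$ is injective. In that case, different monomials are mapped to series with different leading exponents. Consequently $M$ and $\chi$ determine $\lead\iota(f)$ for every nonzero $f\in F_v$, and $\nu\circ\iota$ is the valuation on $F_v$ given by the weight $\xi\circ M$.

\begin{lemma}\label{lem:dense}
For every weight, $K_0(u)$ is dense in $F_u$ with respect to $\nu$.
\end{lemma}

\begin{proof}
Let $\hat K$ be the closure of $K_0(u)$ in $\HH$, which is a complete field, and suppose $F_u\not\subset\hat K$. By Lemma \ref{lem:finite}, $\hat K(z_1,\dots,z_r)$ is a proper finite extension of $\hat K$. It therefore has an embedding $\theta$ into $\HH$ that fixes $\hat K$ pointwise but does not fix $F_u$ pointwise. By (F2), $\nu\circ\theta=\nu$. Since $\xi$ is injective, this gives $\lead\theta(e_n)=\chi(n)e_n$ for $n\in\Lambda_u$.

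The embeddings $\theta$ and $T_j^{-1}\theta T_j$ of $F_u$ then have the same data $M=\mathrm{id}$ and $\chi$ in \eqref{eq:M}. So they give the same leading term to every nonzero element of $F_u$. Both fix $K_j(u)$ pointwise, because $K_j(u)$ and $T_jK_j(u)$ lie in $K_0(u)$. By Lemma \ref{lem:finite} and Lemma \ref{lem:tame} below, they are equal. Thus $\theta$ commutes with every $T_j$ on $F_u$. As it fixes $u$, it fixes every $\hat u(n)e_n$ by \eqref{eq:dft}, and hence all of $F_u$. This is a contradiction.
\end{proof}

A \emph{branch} is an embedding $\iota:F_v\to\HH(u,\xi)$ such that $\iota(T^\alpha v)=T^\alpha u$ for all $\alpha\in\{0,1,2\}^d$.

\begin{lemma}\label{lem:nondeg}
A nondegenerate branch satisfies $\iota(\hat v(n)e_n)=\hat u(n)e_n$ for all $|n|_\infty\le w$. In particular, if $v=u$, then the inclusion is the only nondegenerate branch.
\end{lemma}

\begin{proof}
The embeddings $\iota$ and $T_j^{-1}\iota T_j$ agree on $K_0(v)$, by the definition of a branch. They have the same $M$, so both are isometries when $F_v$ carries the valuation of the weight $\xi\circ M$. By Lemma \ref{lem:dense} applied to $v$, they agree on $F_v$. Hence $\iota(T^\alpha v)=T^\alpha u$ for all $\alpha\in\Z^d$, and \eqref{eq:dft} gives the claim.
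\end{proof}

\subsection{Step 3: the Jacobians of the branches have a constant sum}

Assume that $U$ and $V$ satisfy the same polynomial relations. This includes the case $v=u$. Then $T^\alpha v\mapsto T^\alpha u$ defines an isomorphism $\iota_0:K(v)\to K(u)$. By Lemma \ref{lem:finite}, $\Lambda_v$ also has rank $r$. Let $y_1,\dots,y_r$ be the monomials $e_n$ belonging to a basis of $\Lambda_v$, with $y=z$ if $v=u$. For every weight, the branches are exactly the $[F_v:K(v)]$ extensions of $\iota_0$ to $F_v$.

The derivations $\partial_a=z_a\,\partial/\partial z_a$ of $F_u$ extend termwise to $\HH$: if $n=\sum_an^{(a)}b_a$, then $\partial_ae_n=n^{(a)}e_n$. Define
\[
J(\iota)=\det\Big(\frac{\partial_a\,\iota(y_b)}{\iota(y_b)}\Big)_{a,b=1}^r,\qquad \Theta=\sum_{\text{branches }\iota}J(\iota).
\]
If $f\in\HH$ has leading exponent $n$, then $\nu(\partial_af/f-n^{(a)})>0$. Writing $M$ from \eqref{eq:M} as a matrix in the chosen bases, we obtain
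\begin{equation}\label{eq:JM}
\nu\big(J(\iota)-\det M\big)>0 .
\end{equation}
So $\nu(J(\iota))\ge0$, with equality exactly when $\iota$ is nondegenerate.

Choose algebraically independent $g_1,\dots,g_r\in K(v)$, and put
\[
\Delta_v=\det\big(y_a\,\partial g_b/\partial y_a\big)\in F_v,\qquad \Delta_u=\det\big(\partial_a\,\iota_0(g_b)\big)\in F_u .
\]
Both are nonzero by (F4). The chain rule gives $\Delta_u=J(\iota)\,\iota(\Delta_v)$ for every branch. Therefore
\begin{equation}\label{eq:trace}
J(\iota)=\frac{\Delta_u}{\iota(\Delta_v)}\ne0,\qquad
\Theta=\Delta_u\cdot\iota_0\big(\Tr_{F_v/K(v)}(1/\Delta_v)\big).
\end{equation}
In particular, $\Theta$ belongs to $F_u$ and does not depend on the weight.

\begin{lemma}\label{lem:const}
$\Theta$ is a constant.
\end{lemma}

\begin{proof}
It suffices to show that $\Theta\in\CC[\Lambda_u]$. Indeed, \eqref{eq:JM} gives $\nu(\Theta)\ge0$ for both weights $\xi$ and $-\xi$, and a Laurent polynomial with this property is constant. So let $\varpi\in\CC[\Lambda_u]$ be irreducible. We show that $\ord_\varpi\Theta\ge0$.

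\emph{A local expansion.} Let $E\subset\HH$ be generated by $F_u$ and the images of all branches. It is a finite extension of $F_u$, so it is stable under the $\partial_a$. Let $\mu:E^*\to\Z$ be a surjective valuation lying over $\ord_\varpi$. Then $\mu=\eta\ord_\varpi$ on $F_u$ for an integer $\eta\ge1$. The residue field $\kappa$ of $\mu$ is finite over the fraction field of $\CC[\Lambda_u]/(\varpi)$, and so has transcendence degree $r-1$. By (F3) we may regard $E$ as a subfield of $\kappa((t))$, with $\mu$ the order in $t$.

Let $\delta_1=t\,d/dt$, and let $\delta_2,\dots,\delta_r$ be a basis of the derivations of $\kappa$, acting on $\kappa((t))$ coefficientwise. For a tuple $f=(f_1,\dots,f_r)$ of nonzero elements of $\kappa((t))$, put $W(f)=\det(\delta_af_b/f_b)$. If $f_b=c_bt^{m_b}(1+O(t))$ with $c_b\in\kappa^*$, then
\begin{equation}\label{eq:W0}
W(f)=W_0(f)+O(t),\qquad W_0(f):=W(c_1t^{m_1},\dots,c_rt^{m_r})\in\kappa .
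\end{equation}
The matrix defining $W_0(f)$ has first row $(m_b)_b$ and further rows $(\delta_ac_b/c_b)_b$. The derivations $\delta_a$ and $\sum_l(\delta_az_l/z_l)\,\partial_l$ agree on $F_u$, and hence on $E$. For $f_1,\dots,f_r\in E^*$ this yields
\begin{equation}\label{eq:chain}
W(f)=W(z)\,\det(\partial_af_b/f_b).
\end{equation}

\emph{First claim: $\mu(W(z))\le\eta$.} All $z_b$ have order zero. After renumbering them, which affects only the signs of the determinants, the residues of $z_2,\dots,z_r$ are algebraically independent. For $f=(\varpi,z_2,\dots,z_r)$, the first row of the matrix of $W_0(f)$ is $(\eta,0,\dots,0)$. The complementary minor is nonzero by (F4). Hence $\mu(W(f))=0$, and \eqref{eq:chain} gives
\[
0=\mu(W(z))+\mu(\partial_1\varpi)-\eta\ \ge\ \mu(W(z))-\eta .
\]

\emph{Second claim: $\mu(W(\iota y))\ge1$ for every branch}, where $\iota y=(\iota(y_1),\dots,\iota(y_r))$. Write $\iota(y_b)=c_bt^{m_b}(1+O(t))$, and suppose that $W_0(\iota y)\ne0$. Then $m=(m_b)_b\ne0$, and by (F4) the elements $c_bt^{m_b}$ are algebraically independent over $\CC$. Write $v=\sum_{n\in\Z^r}v_ny^n$. The set $\{n:v_n\ne0\}$ generates $\Z^r$, and it is symmetric because $v$ is real. Hence
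\[
m_*=\min\{m\cdot n:v_n\ne0\}<0 .
\]
The term of order $m_*$ in $\iota(v)$ is $\sum_{m\cdot n=m_*}v_n\prod_b(c_bt^{m_b})^{n_b}$. It is nonzero by algebraic independence, so $\mu(\iota(v))<0$. But $\iota(v)=u$ is a Laurent polynomial in $z$, so $\mu(u)\ge0$. Thus $W_0(\iota y)=0$, and the claim follows from \eqref{eq:W0}.

By \eqref{eq:chain}, $J(\iota)=W(\iota y)/W(z)$. The two claims give $\mu(J(\iota))\ge1-\eta$ for every branch. Hence $\eta\ord_\varpi\Theta\ge1-\eta$, so $\ord_\varpi\Theta>-1$. As this order is an integer or $+\infty$, it is nonnegative.
\end{proof}

\subsection{Step 4: proof of parts (a) and (b)}

For (a), take $v=u$, so that $\iota_0$ is the identity and $\Delta_v=\Delta_u$. The inclusion is a branch with $J=1$. By Lemma \ref{lem:nondeg} and \eqref{eq:JM}, every other branch has $\nu(J(\iota))>0$. Lemma \ref{lem:const} therefore gives $\Theta=1$. The second identity in \eqref{eq:trace} now shows that $\Delta_u\in K(u)$, and the first then shows that $J(\iota)=1$ for \emph{every} branch. So the inclusion is the only branch, and $[F_u:K(u)]=1$. This proves (a).

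For (b), part (a) applied to $v$ shows that there is exactly one branch $\iota$. Then $J(\iota)=\Theta$ is constant by Lemma \ref{lem:const}, and nonzero by \eqref{eq:trace}. By \eqref{eq:JM}, $\iota$ is nondegenerate. Lemma \ref{lem:nondeg} shows that $u$ and $v$ have the same spectrum, and that $\iota(e_n)=\chi(n)e_n$ for a homomorphism $\chi:\Lambda_u\to\CC^*$ with $\hat u(n)=\chi(n)\hat v(n)$ on the spectrum. Since $u$ and $v$ are real, $|\chi(n)|=|\chi(-n)|=|\chi(n)|^{-1}$ there. So $\chi$ is a unitary character. It extends to a unitary character of $\Z^d$, which has the form $n\mapsto e_n(t)$ for some $t\in\T^d$. Hence $u=\tau_tv$.

\subsection{Step 5: proof of part (c)}

Constant functions are allowed again. Let $\CC[U]$ be the algebra of polynomials in the components of $U$. For $\phi\in L^2$, let $\phi_\Lambda$ be the part of its Fourier series with frequencies in $\Lambda_u$. Note that $(f\phi)_\Lambda=f\phi_\Lambda$ for $f\in\CC[\Lambda_u]$. We claim that
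\begin{equation}\label{eq:annih}
\int\phi f\,dx=0\ \text{ for all }f\in\CC[U]\quad\Longrightarrow\quad\phi_\Lambda=0 .
\end{equation}
By (a), there is a nonzero $q\in\CC[U]$ with $qz_a\in\CC[U]$ for all $a$. (Take $q=1$ if $u$ is constant.) If $U(x)=U(x')$, then $q(x)=q(x')$, and either this value is zero or $z_a(x)=z_a(x')$ for all $a$. So for $n\in\Lambda_u$ the function $qe_n$ is constant on the fibres of $U$. It thus factors through a continuous function on the compact set $U(\T^d)\subset\R^{3^d}$. By the Weierstrass theorem it is a uniform limit of elements of $\CC[U]$. The hypothesis of \eqref{eq:annih} therefore gives $q\phi_\Lambda=(q\phi)_\Lambda=0$. A nonzero trigonometric polynomial vanishes only on a null set, so \eqref{eq:annih} follows.

Now assume the hypothesis of (c), and let $g$ be a polynomial with $g(V)\equiv0$. For every polynomial $g'$,
\[
\int\rho\,g(U)g'(U)\,dx=\int\rho\,g(V)g'(V)\,dx=0 .
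\]
By \eqref{eq:annih}, $g(U)\rho_\Lambda=0$. As $\hat\rho(0)\ne0$, the function $\rho_\Lambda$ is nonzero on a set of positive measure. Hence $g(U)\equiv0$. The converse holds by symmetry, so (b) gives $v=\tau_tu$ for some $t$.

The hypothesis now says that $\int(\rho-\tau_{-t}\rho)f\,dx=0$ for all $f\in\CC[U]$. By \eqref{eq:annih}, $\hat\rho(n)(1-e_n(-t))=0$ for all $n\in\Lambda_u$. Since $\hat\rho$ does not vanish on the spectrum of $u$, we get $e_n(t)=1$ there. Hence $v=\tau_tu=u$. \qed

\subsection{Auxiliary results}\label{app:aux}

We used the following standard facts.
\begin{enumerate}
\item[(F1)] The field of formal series with complex coefficients and well-ordered support in a divisible subgroup of $\R$ is algebraically closed \cite{MacLane}. It is also complete, because the terms of a Cauchy sequence below any given exponent eventually stabilize.
\item[(F2)] A real-valued valuation on a complete field has exactly one extension to each finite extension field \cite[Chapter II, Theorem 4.8]{Neukirch}.
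\item[(F3)] Let $E\supset\CC$ carry a discrete valuation that is trivial on $\CC$, with residue field $\kappa$. Then the completion of $E$ is isomorphic to $\kappa((t))$ as a valued field over $\CC$ \cite[Chapter II, \S4]{Serre}.
\item[(F4)] Let $E\supset\CC$ be a field. If $\det(\delta_af_b)_{a,b=1}^m\ne0$ for some derivations $\delta_a$ of $E$, then $f_1,\dots,f_m$ are algebraically independent over $\CC$. If $E$ is finitely generated of transcendence degree $m$, then its derivations form an $m$-dimensional $E$-vector space, and the converse holds for any basis. Derivations extend uniquely along algebraic extensions \cite[Chapter VIII, \S5]{Lang}.
\end{enumerate}

The next lemma expresses the classical fact that there is no wild ramification in residue characteristic zero. We include a direct proof.

\begin{lemma}\label{lem:tame}
Let $F/K$ be an algebraic extension. Let $\iota,\iota':F\to\HH$ be embeddings that agree on $K$ and satisfy $\lead\iota(f)=\lead\iota'(f)$ for all nonzero $f\in F$. Then $\iota=\iota'$.
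\end{lemma}

\begin{proof}
Suppose that $a=\iota(f)$ and $a'=\iota'(f)$ differ, and put $\delta=a'-a$. Let $p\in\iota(K)[X]$ be the image of the minimal polynomial of $f$, so that $p(a)=p(a')=0$. Choose $\gamma\in\HH^*$ such that the least valuation of a coefficient of $\gamma\,p(a+\delta X)$ is zero. Replacing each coefficient by its constant term gives a nonzero $\bar p\in\CC[X]$ that vanishes at $0$ and $1$. Its degree $s$ is at least two, and $\bar p^{(s-1)}$ has degree one. So $\bar p^{(s-1)}(0)\ne\bar p^{(s-1)}(1)$.

These two numbers are the constant terms of the series
\[
\gamma\delta^{s-1}p^{(s-1)}(a)\qquad\text{and}\qquad\gamma\delta^{s-1}p^{(s-1)}(a'),
\]
both of which have nonnegative valuation. But $p^{(s-1)}(a)$ and $p^{(s-1)}(a')$ are the images of one element of $F$ under $\iota$ and $\iota'$. So the two series both vanish or have the same leading term. In either case their constant terms agree, a contradiction.
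\end{proof}

\section{Proofs for Section \ref{sec:3} of Main Text}\label{app:main}

We use the theorem of Leshno, Lin, Pinkus and Schocken \cite{LLPS}: if $\sigma$ is continuous and not a polynomial, then the span of the functions $y\mapsto\sigma(\lambda\cdot y+b)$ is dense in the continuous functions on every compact subset of $\R^m$.

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1: the first block separates inputs.} For $u\in\cB_w^{d_\cX}$, let $U$ collect the patch maps of all channels. For $\theta=(\lambda,b)$ define the continuous functional
\[
\phi_\theta(u)=P_w[\sigma(\lambda\cdot U+b)](0)=\int\rho_w(x)\,\sigma(\lambda\cdot U(x)+b)\,dx .
\]
Suppose that $\phi_\theta(u)=\phi_\theta(v)$ for all $\theta$. By \cite{LLPS} on the compact set $U(\T^d)\cup V(\T^d)$, we get $\int\rho_w\,g(U)=\int\rho_w\,g(V)$ for all polynomials $g$. Theorem \ref{thm:rigid}(c), applied to each channel, gives $u=v$.

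\medskip\noindent
\textbf{Step 2: density at a fixed resolution.} Let $\cU\subset\cB_w^{d_\cX}$ be compact and translation invariant, let $\Phi:\cU\to\cB_w^{d_\cY}$ be continuous and equivariant, and let $\eps>0$. By Step 1 and the Stone--Weierstrass theorem, the map $u\mapsto\Phi(u)(0)$ is uniformly within $\eps/2$ of a polynomial in finitely many features $\phi=(\phi_{\theta_1},\dots,\phi_{\theta_m})$. Applying \cite{LLPS} to this polynomial on $\phi(\cU)$, we find $A',A'',b'$ with
\begin{equation}\label{eq:point}
\big|\Phi(u)(0)-A''\sigma(b'+A'\phi(u))\big|<\eps\qquad\text{for all }u\in\cU .
\end{equation}
Take $\theta_1,\dots,\theta_m$ as the parameters of the first block in \eqref{eq:two}, so that $v_1(x)=\phi(\tau_xu)$. Applying \eqref{eq:point} to $\tau_xu$ gives
\[
\big|\Phi(u)(x)-A''\sigma(b'+A'v_1(x))\big|<\eps\qquad\text{for all }x\in\T^d .
\]
The projection $P_w$ fixes $\Phi(u)$ and is a contraction on $L^2$. Hence $\|\Phi(u)-\cG(u)\|_{L^2}\le\eps$ on $\cU$. All norms on $\cB_w^{d_\cY}$ are equivalent, so $\Phi$ is a uniform limit of two-block CNOs in the norm of $\cY$ as well.

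\medskip\noindent
\textbf{Step 3: the infimum equals $E_w$.} It is at least $E_w$ by definition. Let $E>E_w$, and let $\Phi_0$ be any map with error less than $E$. Put $\cU=P_w\cX$. For $u\in\cU$, the set
\[
O_u=\cU\setminus P_w\{a\in\cX:\|\cG^\dagger(a)-\Phi_0(u)\|_\cY\ge E\}
\]
contains $u$, and it is open in $\cU$ by compactness of $\cX$. Choose a finite subcover $(O_{u_i})$ and a subordinate continuous partition of unity $(\zeta_i)$. By convexity of the norm, the continuous map $\Phi_1=\sum_i\zeta_i\,\Phi_0(u_i)$ has error at most $E$. The average
\[
\Phi(u)=\int_{\T^d}\tau_{-t}\Phi_1(\tau_tu)\,dt
\]
is continuous and equivariant. Its error is also at most $E$, because $\cG^\dagger$ is equivariant and translations are isometries of $\cY$. Now apply Step 2 to $\Phi$.

\medskip\noindent
\textbf{Step 4: $E_w\to0$.} With $a,a'$ ranging over $\cX$, put
\[
\alpha_w=\sup_{P_wa=P_wa'}\|\cG^\dagger(a)-\cG^\dagger(a')\|_\cY,\qquad
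\beta_w=\sup_{a,\ |t|\le1/w}\|\cG^\dagger(\tau_ta)-\cG^\dagger(a)\|_\cY .
\]
We have $\beta_w\to0$ by uniform continuity on $\T^d\times\cX$. Also $\alpha_w\to0$, since otherwise compactness would give two inputs with the same Fourier coefficients and different images.

Let $J_w\in\cB_w$ be a tensor product of Jackson kernels \cite[Chapter 7]{DL}. It satisfies $J_w\ge0$, $\int J_w=1$ and $\int_{[-1/2,1/2]^d}|t|J_w(t)\,dt\le c_d/w$. For $f=\cG^\dagger(a)$, splitting $t$ into short steps gives $\|\tau_tf-f\|_\cY\le(1+w|t|)\beta_w$. Hence $\|J_w\star f-f\|_\cY\le(1+c_d)\beta_w$. For each $u\in P_w\cX$, choose $a_u\in\cX$ with $P_wa_u=u$ and set $\Phi(u)=J_w\star\cG^\dagger(a_u)$. This shows that
\begin{equation}\label{eq:Ew}
E_w\le\alpha_w+(1+c_d)\beta_w ,
\end{equation}
and the right-hand side tends to zero. \qed

\begin{remark}[Discrete implementation]\label{rem:disc}
If the activation is evaluated on a finer grid with $\bar N$ points per axis, then $\Sigma f(x)$ is replaced by the Riemann sum $\bar N^{-d}\sum_y\rho_w(x-y)\sigma(f(y))$. As $\bar N\to\infty$, this converges to $\Sigma f(x)$ uniformly in $x$ and in $f$ from any bounded subset of $\cB_w$. So each two-block CNO is the locally uniform limit of its discretizations.

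Universality also holds for point samples of the input. Let $\cX$ be compact in $C(\T^d;\R^{d_\cX})$, and let $I_w$ be trigonometric interpolation on the grid with $N=2w+1$. Take $\Phi$ from Step 3 at a bandlimit $m$ with $E_m$ small. Extend it continuously and equivariantly to $\cB_m^{d_\cX}$, by Tietze's theorem and averaging. Convergence of Riemann sums gives $P_mI_wa\to P_ma$ uniformly on $\cX$ as $w\to\infty$. It remains to apply Step 2 to $\Phi\circ P_m$ on a closed $L^2$-ball about zero in $\cB_w^{d_\cX}$ that contains $I_w\cX$.
\end{remark}

\subsection{Proofs of Corollaries \ref{cor:rate} and \ref{cor:noneq}}

For Corollary \ref{cor:rate}, let $\cX$ be the closure in $H^q$ of $\{a\in\cX^*:\|a\|_{H^r}\le B\}$. It is compact and translation invariant, and it lies in the $H^r$-ball of radius $B$. By uniform continuity, $\cG^\dagger$ extends to a continuous equivariant map on $\cX$. The extension satisfies $\|\cG^\dagger(a)-\cG^\dagger(a')\|_\cY\le\omega(\delta)$ whenever $\|a-a'\|_{H^q}<\delta$. Since $q\le r-1$, for $a,a'\in\cX$ we have
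\[
\|a-a'\|_{H^q}\le 2B/w\ \text{ if }P_wa=P_wa',\qquad \|\tau_ta-a\|_{H^q}\le2\pi B|t| .
\]
So $\alpha_w,\beta_w\le\omega(7B/w)$. The claim follows from \eqref{eq:Ew} and Theorem \ref{thm:main}, with $C_d=2+c_d$.

For Corollary \ref{cor:noneq}, note that $\tau_t\psi$ determines $t$. Hence $(t,a)\mapsto(\tau_ta,\tau_t\psi)$ is a homeomorphism from $\T^d\times\cX$ onto a compact translation-invariant set. On that set, the operator $(\tau_ta,\tau_t\psi)\mapsto\tau_t\cG^\dagger(a)$ is well defined and equivariant. It is continuous, because translations act continuously on $H^s$, on $W^{s,p}$ for $p<\infty$, and on $C^s$. Apply Theorem \ref{thm:main}, restrict to $t=0$, and use $P_w\psi=\psi$. \qed

\subsection{Proof of Proposition \ref{prop:random}}

We follow the dimension count of \cite{Sontag,Amir}. Let $m=2\dim\cB_w^{d_\cX}+1$ and $f(u,v,\theta)=\phi_\theta(u)-\phi_\theta(v)$. This function is smooth, and it is real analytic in $\theta$. For $u\ne v$ it does not vanish identically in $\theta$, by Step 1 above.

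Suppose that $u\ne v$ and $f(u,v,\theta_i)=0$ for $i=1,\dots,m$. Each of these zeros has finite order, so there are multi-indices $\gamma_i$ with
\[
\partial_\theta^{\gamma_i}f(u,v,\theta_i)=0,\qquad\nabla_\theta\partial_\theta^{\gamma_i}f(u,v,\theta_i)\ne0,\qquad i=1,\dots,m .
\]
For fixed $(\gamma_i)$, these conditions define a submanifold of codimension $m$ in the space of all $(u,v,\theta_1,\dots,\theta_m)$. Its dimension is less than that of the space of parameters $(\theta_1,\dots,\theta_m)$, so its projection to that space is a null set. There are countably many choices of $(\gamma_i)$. Hence $(\phi_{\theta_1},\dots,\phi_{\theta_m})$ is injective on $\cB_w^{d_\cX}$ for almost all parameters. Steps 2 and 3 above then apply with these $m$ features. \qed

\section{Proof of Theorem \ref{thm:sharp} of Main Text}\label{app:sharp}

It remains to prove the three lower bounds of Section \ref{sec:4}. The unit ball of $H^r$ is compact in $L^2$, and the three operators are equivariant and Lipschitz on $L^2$. So they satisfy Setting \ref{set}. Let $\eps$ denote the error of a given CNO $\cG$ on this ball.

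\subsection{Poisson equation}

Convolutions commute with Fourier projections. A CNO of depth at most one therefore has the form
\begin{equation}\label{eq:one}
\cG(u)=P_{w'}\big[g(\tau_{t_1}u,\dots,\tau_{t_M}u)\big],\qquad M=k^{3d},\quad t_1=0,\quad w'\le w,
\end{equation}
with a continuous function $g$ and shifts $t_l\in\T^d$ that depend on the grids. Put $m=M^2+1$, $n=2m$ and $\lambda=(1+n^2)^{-r/2}$. If $w'<n$, then the input $\lambda\cos2\pi nx_1$ gives $\eps\ge\lambda/(4\sqrt2\,\pi^2n^2)$. So assume $w'\ge n$. We construct two random inputs whose values on the stencil have the same law.

\medskip\noindent
\textbf{Step 1: two power spectra.} Let $\vartheta_{ll'}$ be the first coordinate of $t_l-t_{l'}$. Let $Z\subset\R^n$ be the span of the vectors $(\cos2\pi j\vartheta_{ll'})_{j=1}^n$ for $1\le l,l'\le M$. It contains $(1,\dots,1)$. For $y\in\R^n$, let $H(y)=(y_{j+j'})_{j,j'=1}^m$ be the associated Hankel matrix. Each $y\in Z$ is a combination of at most $M^2$ geometric sequences $(e^{2\pi\ii j\vartheta_{ll'}})_j$. So $H(y)$ has rank at most $M^2<m$.

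For $p=(j^{-2})_{j=1}^n$, on the other hand, $H(p)$ is the Gram matrix $\big(\int_0^\infty te^{-jt}e^{-j't}\,dt\big)_{j,j'}$. Its least eigenvalue $\gamma$ is positive and depends only on $m$. Testing $H(p-y)$ on a unit null vector of $H(y)$ gives $\|p-y\|_\infty\ge\gamma/m$ for all $y\in Z$. By duality there is $c\perp Z$ with $\|c\|_1=2$ and $c\cdot p\ge2\gamma/m$. Since $\sum_jc_j=0$, the positive and negative parts $s^+,s^-$ of $c$ are probability vectors.

\medskip\noindent
\textbf{Step 2: two random inputs.} Let $(\xi,\eta)$ be uniformly distributed on the unit sphere of $\R^n\times\R^n$, and put
\[
a^\pm(x)=\lambda\sum_{j=1}^n\sqrt{s_j^\pm}\,\big(\xi_j\cos2\pi jx_1+\eta_j\sin2\pi jx_1\big).
\]
Then $a^\pm\in\cB_{w'}$, $\|a^\pm\|_{L^2}\le\lambda$ and $\|a^\pm\|_{H^r}\le1$. For fixed $x$, the vector $(a^\pm(x+t_l))_{l=1}^M$ is the image of $(\xi,\eta)$ under a matrix $R_\pm$ with
\[
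(R_\pm R_\pm^{\top})_{ll'}=\lambda^2\sum_js^\pm_j\cos2\pi j\vartheta_{ll'} .
\]
These two matrices agree because $c\perp Z$. By rotation invariance of $(\xi,\eta)$, the two random vectors have the same law. From \eqref{eq:one} and $t_1=0$ it follows that
\[
\mathbb E\langle\cG(a^\pm),a^\pm\rangle=\int\mathbb E\big[g\big((a^\pm(x+t_l))_l\big)\,a^\pm(x+t_1)\big]\,dx
\]
is the same for both signs. For the Poisson operator, direct computation gives
\[
\mathbb E\langle\cG^\dagger(a^\pm),a^\pm\rangle=\frac{\lambda^2}{8\pi^2n}\;s^\pm\cdot p .
\]
Subtracting and using the Cauchy--Schwarz inequality, we get $2\eps\lambda\ge\lambda^2\,c\cdot p/(8\pi^2n)$. Hence $\eps\ge\lambda\gamma/(8\pi^2nm)$. In both cases, the lower bound depends only on $k$, $d$ and $r$.

\subsection{Transport equation}

If $k=1$, then every layer commutes with the reflection $x\mapsto-x$. With $\lambda=2^{-r/2}$, the even input $\lambda\cos2\pi x_1$ therefore has an even output. Its target $\lambda\sin2\pi x_1$ is odd, so $\eps\ge\lambda/\sqrt2$.

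\subsection{Reaction equation}

Let $\sigma$ be a polynomial. Then $\cG$ maps a constant input $c\in[-1,1]$ to a constant, which is a polynomial in $c$ of degree at most $\max(1,\deg\sigma)^L$. These polynomials form a finite-dimensional, hence closed, subspace of $C([-1,1])$. It does not contain $c\mapsto c/\sqrt{1+2c^2}$. So $\eps$ is at least the positive distance from this function to the subspace. \qed

\end{document}
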